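# Optimal Norm Dependence for Learning a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of a single neuron $\mathbb E[y\mid \mathbf x]=\sigma(\langle \mathbf w,\mathbf x\rangle+b)$ with weights of norm at most $W$. Statistically, the cost of large weights is only logarithmic in $W$. Classical efficient algorithms [Kal04, KS09, KKKS11] pay a polynomial cost, which was recently removed for sigmoidal links [CKSV25]. We determine the optimal dependence on $W$ for every Lipschitz, piecewise monotone link that converges sufficiently quickly at infinity. It is governed by one integer $\kappa$: the largest number of times that $\sigma$ crosses one of its horizontal asymptotes. We give an efficient learner using $\widetilde O(W^{2\kappa})\cdot\mathrm{poly}(d,1/\varepsilon)$ samples. We also prove that no polynomial-time learner achieves a smaller exponent, assuming the quantum hardness of approximating worst-case lattice problems within polynomial factors.

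Consequently, a runtime polylogarithmic in $W$ is possible exactly when each limit of $\sigma$ at infinity is its supremum or infimum. For example, ReLU and Gaussian neurons admit such a runtime, whereas efficiently learning a GELU or SiLU neuron takes about $W^2$ samples.

## 1 Introduction

The single neuron, or generalized linear model, is one of the basic objects of supervised learning. It is also among the few nonlinear models that can be learned efficiently from noisy labels under an arbitrary feature distribution. We work in the standard formulation, a special case of learning probabilistic concepts [KS94].

**Model 1** (Noisy neuron). Fix a *link* $\sigma:\mathbb R\to[-1,1]$ and $W\ge1$. The learner receives i.i.d. samples $(\mathbf x,y)\in\mathbb R^d\times[-1,1]$ with $\|\mathbf x\|\le 1$ and
$$\mathbb E[y\mid \mathbf x]=\eta(\mathbf x):=\sigma(\langle\mathbf w,\mathbf x\rangle+b),\qquad \|\mathbf w\|\le W,\quad |b|\le W.$$
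The distribution is otherwise arbitrary. A predictor $p$ with values in $[-1,1]$ is *$\varepsilon$-accurate* if $\mathbb E[(p(\mathbf x)-\eta(\mathbf x))^2]\le\varepsilon$.

The parameter $W$ controls the Lipschitz constant of $\eta$, and plays the role of an inverse margin. It has little statistical significance. For a Lipschitz link, least squares over a net of the parameters is $\varepsilon$-accurate after $O(d\log(W/\varepsilon)/\varepsilon^2)$ samples. Searching the net takes exponential time, however, and the classical efficient learners for monotone links [Kal04, KS09, KKKS11] have guarantees polynomial in $W$.

For halfspaces with random label noise, the analogous dependence on the margin was removed in [BFKV98]. For neurons, [CKSV25] recently obtained the first runtime polylogarithmic in $W$, for sigmoidal links. Their algorithm minimizes the matching loss, which is convex only when the link is monotone. This excludes widely used activations such as GELU and SiLU, and leaves two questions open. For which links can the polynomial dependence on $W$ be removed? When it cannot be removed, what is the correct polynomial?

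### 1.1 Our results

We answer both questions for *regular* links, meaning those that are Lipschitz, have finitely many monotone pieces, and converge fast enough at $\pm\infty$ (Assumption 1). The answer depends on the following quantity.

**Definition 1** (Crossing exponent). For $c\in\mathbb R$, let $\mathrm{sc}(c)$ be the largest $k\ge 0$ for which there are $t_0<\dots<t_k$ with $(\sigma(t_{i-1})-c)(\sigma(t_i)-c)<0$ for all $1\le i\le k$. Let $c_\pm:=\lim_{t\to\pm\infty}\sigma(t)$. The *crossing exponent* of $\sigma$ is
$$\kappa:=\max\{\mathrm{sc}(c_-),\ \mathrm{sc}(c_+)\}.$$

**Theorem 1** (Informal, see Theorems 3 and 4). *For every regular link, Model 1 can be learned from $\widetilde O(W^{2\kappa})\cdot \mathrm{poly}(d,1/\varepsilon)$ samples, in time polynomial in this bound. If $\kappa\ge1$ and continuous LWE is hard, then for every $\alpha>0$, no learner running in time $\mathrm{poly}(d,W,1/\varepsilon)$ succeeds with $W^{2\kappa-\alpha}\cdot\mathrm{poly}(d,1/\varepsilon)$ samples.*

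The upper bound does not require knowing the link, while the lower bound holds even when the link is known. The hardness assumption follows from the quantum hardness of worst-case lattice problems [BRST21]. Since $\mathrm{sc}(c)=0$ means that $\sigma$ stays on one side of $c$, we obtain a dichotomy.

**Corollary 1.** *Assume continuous LWE is hard. A regular link is learnable in time $\mathrm{poly}(d,1/\varepsilon,\log W)$ if and only if $c_-,c_+\in\{\inf\sigma,\sup\sigma\}$.*

| Link | $\kappa$ | Dependence on $W$ |
|---|---|---|
| sigmoid, $\tanh$, ReLU | $0$ | polylogarithmic |
| $e^{-t^2}$, $\lvert t\rvert$, $t^2$ | $0$ | polylogarithmic |
| GELU, SiLU | $1$ | $W^2$ |
| Ricker wavelet $(1-t^2)e^{-t^2/2}$ | $2$ | $W^4$ |
| $k$-th Hermite function | $k$ | $W^{2k}$ |

*Table 1: Sample complexity of efficient learning. Unbounded links are treated as in Remark 1.*

Table 1 shows that monotonicity is not the dividing line. The Gaussian bump is easy, while the shallow negative dip that distinguishes GELU from ReLU costs a factor of $W^2$. The last row shows that a single neuron can have a statistical–computational gap of arbitrarily large polynomial degree.

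Our optimality claim concerns only the exponent of $W$. We do not optimize the polynomial in $d$ and $1/\varepsilon$, whose degree depends on the link, and the lower bound is proved at accuracy $\varepsilon=1/d$.

### 1.2 Technical overview

**Polynomial certificates.** Consider the points on which a predictor outputs the value $p$. Let $Q$ be a polynomial whose roots are the crossings of the level $p$, signed so that $Q(t)(\sigma(t)-p)\ge0$. If the predictor is often wrong on these points, then the residual $y-p$ correlates with $Q(\langle \mathbf w,\mathbf x\rangle+b)$, a low-degree polynomial in $\mathbf x$.

The correlation is hard to detect when there are many points where $|Q|$ is huge but $\sigma(t)\approx p$, since these contribute noise and no signal. Such points lie far from the origin, so they exist only when $p$ is close to $c_-$ or $c_+$. At those two levels, $Q$ has degree at most $\kappa$ and size $O(W^\kappa)$. This is the source of the exponent $2\kappa$.

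**Imbalanced calibration by cutting planes.** To use this observation, we must control residuals to precision $W^{-\kappa}$ near $c_\pm$, but only coarsely elsewhere. We therefore use a prediction grid that is refined geometrically around $c_\pm$, whose size is logarithmic in $W$.

Any list of candidate polynomials, one per cell, defines a predictor against which those candidates find no error. If this predictor is inaccurate, the true polynomials do find an error. This gives a hyperplane separating the candidates from the truth. After outlier removal, about $W^{2\kappa}$ samples suffice to compute the hyperplane, and the ellipsoid method needs a number of rounds polylogarithmic in $W$.

**Tightness.** Continuous LWE provides a distribution that looks Gaussian but is concentrated near parallel hyperplanes. Multiplying each sample by a random scalar smooths all of these hyperplanes except the one through the origin. We then shift each sample by a tiny amount that is correlated with its label.

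Near the surviving hyperplane, a neuron with large weights can read the shift. Elsewhere the neuron outputs an asymptotic value $c$, so the shift must be statistically hidden there. The $\kappa$ crossings of $c$ let us cancel the first $2\kappa$ terms of a Taylor expansion, leaving a label bias of about $W^{-\kappa}$. With far fewer than $W^{2\kappa}$ samples, the data are thus statistically indistinguishable from an instance of Model 1, and a learner would detect the hyperplane.

### 1.3 Related work

**Distribution-free learning.** The closest work is [CKSV25]. For the sigmoid, its sample bound $\widetilde O(d/\varepsilon^2)$ is better than ours. The algorithms of [KS09, KKKS11] need a monotone link, but have guarantees independent of $d$. Polynomial approximation with kernels, as in [SSS11], handles non-monotone Lipschitz links at a cost exponential in $W$. We are not aware of an earlier characterization of the dependence on $W$.

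**Non-monotone links.** Under Gaussian features, the information exponent [BGJ21] and the generative exponent [DPLB24] describe the dependence on $d$. The crossing exponent plays a similar role for the dependence on $W$ under arbitrary features. GELU and SiLU neurons are learnable under distributional assumptions [WZDD23]. Periodic neurons are hard under continuous LWE [SZB21]. That result uses many oscillations, whereas our lower bound applies to links with a single turning point.

**Techniques.** For monotone links, our certificates are the linear tests $t-\sigma^{-1}(p)$ behind the analysis of the Isotron [KS09, KKKS11, HTY25]. Testing residuals within each prediction bin is multicalibration [HKRR18]. Predicting at a sign change of the current test comes from calibrated and defensive forecasting [Fos99, VTS05], and [HTY26] formulate such one-step rules for several constraints with unequal tolerances. Outlier removal is due to [BFKV98, DV04], and cutting planes were used for noisy halfspaces in [Coh97].

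Our lower bound builds on hidden-direction constructions [DKS17, BRST21]. Randomizing the spacing of the hyperplanes was used in lower bounds for Massart noise [NT22, DKMR22].

## 2 Preliminaries

**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_j$ is the $j$-th basis vector. We write $[N]:=\{1,\dots,N\}$, $\Delta^N$ for the probability simplex, and $\mathbb I[\cdot]$ for an indicator. The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including $W$. Our upper bounds count arithmetic operations.

**Regular links.** We make the following assumption throughout.

**Assumption 1** (Regularity). There are $J\in\mathbb N$ and $L\ge1$ such that:

1. $\sigma$ is $L$-Lipschitz;
2. $\mathbb R$ can be partitioned into $J$ intervals, on each of which $\sigma$ is monotone;
3. $|\sigma(\pm t)-c_\pm|\le Lt^{-J}$ for all $t\ge1$.

**Remark 1.** Since $|y|\le1$, an instance with an unbounded link is also an instance with that link clipped to $[-1,1]$. All links in Table 1 are regular after clipping. For GELU and SiLU, our hard instance can be built from the points $\pm1$, in which case it evaluates the link only on $(-\infty,1]$. Clipping is inactive there, so the lower bound also applies to the unclipped activations. We do not determine the exponent for links whose tails violate Item 3.

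We will use the following polynomials to test a prediction level.

**Lemma 1.** *For every $c\in\mathbb R$, we have $\mathrm{sc}(c)\le J$. Moreover, there is a polynomial $Q(t)=\pm\prod_{i\in[k]}(t-a_i)$, with $k\le \mathrm{sc}(c)$, $|a_i|\le 2W$ and $\sigma(a_i)=c$, such that for all $|t|\le2W$,*
$$Q(t)(\sigma(t)-c)\ge0,\qquad |Q(t)|\ge\left(\frac{|\sigma(t)-c|}{L}\right)^k. \tag{1}$$

*Proof.* Let $t_0<\dots<t_k$ be as in Definition 1. The increments $\sigma(t_i)-\sigma(t_{i-1})$ alternate in sign. Each interval $(t_{i-1},t_i)$ meets a monotone piece on which $\sigma$ moves in the direction of that increment. These pieces are ordered from left to right, and consecutive ones are distinct. Hence $k\le J$.

Now take a longest such sequence inside $[-2W,2W]$. If $k=0$, one of $Q=\pm1$ works. Otherwise, consider $[t_{i-1},t_i]$. By maximality, every point of this interval at which $\sigma-c$ has the same sign as at $t_{i-1}$ precedes every point at which it has the opposite sign. Let $a_i$ be the supremum of the former points. Continuity gives $\sigma(a_i)=c$. Maximality also rules out a sign change before $t_0$ or after $t_k$, so the first inequality holds for one choice of sign. The second follows from $|\sigma(t)-c|=|\sigma(t)-\sigma(a_i)|\le L|t-a_i|$. ∎

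## 3 Learning from Calibration Certificates

In this section, we give a learner for any regression function that admits certain linear certificates. Section 3.1 defines the certificates and develops two tools, and Section 3.2 analyzes the learner.

### 3.1 Setup

Fix a feature map $\boldsymbol\phi$ into $\mathbb R^{D_0}$ with $\|\boldsymbol\phi(\mathbf x)\|\le1$, and a grid $-1=z_0<\dots<z_N=1$. Its *cells* $I_j:=[z_{j-1},z_j]$ may have very different lengths. We write elements of $\mathbb R^D$, where $D:=ND_0\ge2$, as $\boldsymbol\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_N)$.

**Definition 2** (Certificate). We call $\boldsymbol\Theta^\star$ an *$(\varepsilon,\lambda)$-certificate* for $\eta$ if for all $j\in[N]$, all $p\in I_j$, and all $\mathbf x$ in the domain,
$$\langle\boldsymbol\theta^\star_j,\boldsymbol\phi(\mathbf x)\rangle\,(\eta(\mathbf x)-p)\ \ge\ \lambda\,|\langle\boldsymbol\theta^\star_j,\boldsymbol\phi(\mathbf x)\rangle|+\mathbb I[|\eta(\mathbf x)-p|>\varepsilon]-\varepsilon. \tag{2}$$

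The first term on the right is a margin that will absorb label noise. Our first tool associates a predictor with every candidate certificate.

**Lemma 2** (Forecasting rule). *Given $\boldsymbol\Theta$ and $\boldsymbol\phi(\mathbf x)$, we can compute in $O(D)$ time a prediction $p=p_{\boldsymbol\Theta}(\mathbf x)\in[-1,1]$ and a vector $\mathbf v=\mathbf v_{\boldsymbol\Theta}(\mathbf x)$ with $\|\mathbf v\|\le1$, such that*
$$(y-p)\langle\boldsymbol\Theta,\mathbf v\rangle\le0\quad\text{for all }y\in[-1,1]. \tag{3}$$
*Moreover, every $(\varepsilon,\lambda)$-certificate $\boldsymbol\Theta^\star$ for $\eta$ satisfies*
$$(\eta(\mathbf x)-p)\langle\boldsymbol\Theta^\star,\mathbf v\rangle\ge\lambda|\langle\boldsymbol\Theta^\star,\mathbf v\rangle|+\mathbb I[|\eta(\mathbf x)-p|>\varepsilon]-\varepsilon. \tag{4}$$

*Proof.* Let $u_j:=\langle\boldsymbol\theta_j,\boldsymbol\phi(\mathbf x)\rangle$. We choose $p$ and $\mathbf a\in\Delta^N$ as follows.

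- If $u_1\le0$, take $p=-1$ and $\mathbf a=\mathbf e_1$.
- If every $u_j$ is positive, take $p=1$ and $\mathbf a=\mathbf e_N$.
- Otherwise, let $j$ be the first index with $u_j>0\ge u_{j+1}$. Take $p=z_j$, and let $\mathbf a$ be supported on $\{j,j+1\}$ with $a_ju_j+a_{j+1}u_{j+1}=0$.

Set $\mathbf v:=(a_1\boldsymbol\phi(\mathbf x),\dots,a_N\boldsymbol\phi(\mathbf x))$. Then $\langle\boldsymbol\Theta,\mathbf v\rangle=\sum_ja_ju_j$, and (3) holds in each case. Also, $p\in I_j$ whenever $a_j>0$. Averaging (2) with weights $\mathbf a$ and applying the triangle inequality gives (4). ∎

A certificate may take very large values, so a few samples could dominate an empirical test. Our second tool is a regularized form of the outlier removal of [BFKV98, DV04].

**Lemma 3** (Outlier removal). *Let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^D$ have norm at most $1$, and let $B,\vartheta>0$. In $\mathrm{poly}(m,D)$ time we can find $S\subseteq[m]$, omitting at most $D\log(1+mB^2)/\vartheta$ indices, such that for all $\|\boldsymbol\Theta\|\le B$,*
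$$\Big(\sum_{i\in S}\langle\boldsymbol\Theta,\mathbf v_i\rangle^2\Big)^{1/2}\le1+\sqrt\vartheta\sum_{i\in S}|\langle\boldsymbol\Theta,\mathbf v_i\rangle|. \tag{5}$$

*Proof.* Let $\mathbf A_S:=B^{-2}\mathbf I+\sum_{i\in S}\mathbf v_i\mathbf v_i^\top$. Starting from $S=[m]$, repeatedly delete an index with $\mathbf v_i^\top\mathbf A_S^{-1}\mathbf v_i>\vartheta$. Each deletion multiplies $\det\mathbf A_S$ by $1-\mathbf v_i^\top\mathbf A_S^{-1}\mathbf v_i\le e^{-\vartheta}$. The determinant stays in $[B^{-2D},(B^{-2}+m)^D]$, which bounds the number of deletions.

At termination, let $U_i:=\langle\boldsymbol\Theta,\mathbf v_i\rangle$ and $V:=(1+\sum_{i\in S}U_i^2)^{1/2}$. By Cauchy–Schwarz, $U_i^2\le\vartheta\,\boldsymbol\Theta^\top\mathbf A_S\boldsymbol\Theta\le\vartheta V^2$ for all $i\in S$. Hence $V^2\le1+\sqrt\vartheta\,V\sum_{i\in S}|U_i|$. Dividing by $V\ge1$ gives (5). ∎

Finally, we recall the basic step of the ellipsoid method.

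**Fact 1** ([GLS88]). *Given an ellipsoid $E\subset\mathbb R^D$ with center $\boldsymbol\Theta$ and a vector $\mathbf g\ne\mathbf 0$, we can compute in $O(D^2)$ time an ellipsoid that contains $\{\boldsymbol\Theta'\in E:\langle\mathbf g,\boldsymbol\Theta'-\boldsymbol\Theta\rangle\ge0\}$ and has volume at most $e^{-1/(2D+2)}\,\mathrm{vol}(E)$.*

### 3.2 Main framework

Given $\varepsilon,\delta,\lambda\in(0,\frac12)$ and $B\ge1$, set
$$K:=\left\lceil4D^2\log\frac{4B}\varepsilon\right\rceil,\qquad\Lambda:=\sqrt{2\log\frac{2K}\delta},\qquad\vartheta:=\frac{\lambda^2}{\Lambda^2}.$$
Let $m$ be the least positive integer satisfying
$$\varepsilon m\ge\Lambda^2+\frac{D\log(1+mB^2)}{\vartheta}. \tag{6}$$

**Algorithm 1.** Initialize $E$ to the ball of radius $2B$ about the origin in $\mathbb R^D$, and repeat the following $K$ times.

1. Let $\boldsymbol\Theta$ be the center of $E$, and add $p_{\boldsymbol\Theta}$ to the output list.
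2. Draw $m$ fresh samples $(\mathbf x_i,y_i)$. Compute $p_i:=p_{\boldsymbol\Theta}(\mathbf x_i)$ and $\mathbf v_i:=\mathbf v_{\boldsymbol\Theta}(\mathbf x_i)$.
3. Obtain $S$ from Lemma 3, and set $\mathbf g:=\sum_{i\in S}(y_i-p_i)\mathbf v_i$.
4. If $\mathbf g\neq\mathbf 0$, update $E$ using Fact 1.

**Theorem 2.** *Suppose $\eta(\mathbf x)=\mathbb E[y\mid\mathbf x]$ has an $(\varepsilon,\lambda)$-certificate $\boldsymbol\Theta^\star$ with $\|\boldsymbol\Theta^\star\|\le B$. With probability at least $1-\delta$, the list returned by Algorithm 1 contains a $33\varepsilon$-accurate predictor. The algorithm uses $Km=\widetilde O(D^3/(\varepsilon\lambda^2))$ samples, and time polynomial in this bound.*

*Proof.* Call $\boldsymbol\Theta$ *bad* if $\Pr[|\eta(\mathbf x)-p_{\boldsymbol\Theta}(\mathbf x)|>\varepsilon]>8\varepsilon$. If $\boldsymbol\Theta$ is not bad, then $p_{\boldsymbol\Theta}$ has squared error at most $\varepsilon^2+32\varepsilon\le33\varepsilon$.

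Condition on the history before an iteration whose center is bad. We first show that with probability at least $1-\delta/K$,
$$\langle\mathbf g,\boldsymbol\Theta^\star\rangle\ge\varepsilon m. \tag{7}$$
Write $\eta_i:=\eta(\mathbf x_i)$ and $U_i:=\langle\boldsymbol\Theta^\star,\mathbf v_i\rangle$. By a Chernoff bound, at least $4\varepsilon m$ indices have $|\eta_i-p_i|>\varepsilon$, except with probability $e^{-\varepsilon m}\le\delta/(2K)$. By (6), at most $\varepsilon m$ indices are deleted. Summing (4) over $S$ therefore gives
$$\sum_{i\in S}(\eta_i-p_i)U_i\ge\lambda\sum_{i\in S}|U_i|+2\varepsilon m.$$

The set $S$ and the numbers $U_i$ do not depend on the labels of the current batch. We apply Hoeffding's inequality conditionally on $\mathbf x_1,\dots,\mathbf x_m$, followed by (5). Except with probability $e^{-\Lambda^2/2}=\delta/(2K)$,
$$\sum_{i\in S}(y_i-\eta_i)U_i\ge-\Lambda\Big(\sum_{i\in S}U_i^2\Big)^{1/2}\ge-\Lambda-\lambda\sum_{i\in S}|U_i|.$$
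Adding the last two displays and using $\Lambda\le\varepsilon m$ proves (7).

By a union bound, with probability at least $1-\delta$, (7) holds in every iteration with a bad center. In such an iteration, $\|\mathbf g\|\le2m$, and $\langle\mathbf g,\boldsymbol\Theta\rangle\le0$ by (3). Thus $\mathbf g\ne\mathbf 0$, and the cut retains the ball of radius $\varepsilon/2$ about $\boldsymbol\Theta^\star$.

If all $K$ centers were bad, the final ellipsoid would contain this ball. Its volume divided by the initial volume would then be at least $(\varepsilon/(4B))^D$. By Fact 1 this ratio is at most $e^{-K/(2D+2)}<(\varepsilon/(4B))^D$, a contradiction. ∎

The norm $B$ enters Theorem 2 only logarithmically. The exponent of $W$ will come entirely from the margin $\lambda$.

## 4 Learning a Neuron

In this section, we construct certificates for Model 1 with margin $\lambda\approx W^{-\kappa}$ and derive our upper bound. Implicit constants may depend on $J$ and $L$.

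### 4.1 Polynomial certificates

Fix $\varepsilon\in(0,\frac12)$, and define
$$M:=\frac2\varepsilon\Big(\frac{2L}\varepsilon\Big)^J,\qquad\rho:=\frac{\varepsilon}{2^{J+1}LM},\qquad r_0:=\frac{\varepsilon}{2M(4W)^\kappa},\qquad\lambda:=\frac{\rho r_0}4. \tag{8}$$
Note that $M\ge16$. Given two numbers $\hat c_-,\hat c_+\in[-1,1]$, our grid consists of $\pm1$ and all points of $[-1,1]$ of the form
$$\hat c\pm r_0\Big(1+\frac\rho4\Big)^i,\qquad\hat c\in\{\hat c_-,\hat c_+\},\quad i=0,1,2,\dots \tag{9}$$
It has $N=O(\rho^{-1}\log(1/r_0))$ cells. We use the feature map $\boldsymbol\phi(\mathbf x):=2^{-J/2}(1,\mathbf x)^{\otimes J}$, so that $D_0=(d+1)^J$.

**Lemma 4.** *Suppose $|\hat c_\pm-c_\pm|\le r_0/2$. Then the regression function $\eta$ in Model 1 has an $(\varepsilon,\lambda)$-certificate of norm at most $B:=\sqrt N\,M(5W)^J$.*

*Proof.* Fix a cell $I$. We will choose a level $c$, take its polynomial $Q$ from Lemma 1, and use $P:=MQ$. Let $\omega:=\lambda+\max_{p\in I}|p-c|$. We claim that $c$ can be chosen so that $\omega\le\varepsilon/4$ and
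$$M\omega\,|Q(t)|\le\varepsilon\quad\text{whenever }|t|\le2W\text{ and }|\sigma(t)-c|\le\omega. \tag{10}$$

*Case 1: $I\subseteq[\hat c-r_0,\hat c+r_0]$ for some $\hat c\in\{\hat c_-,\hat c_+\}$.* Let $c$ be the corresponding true limit. Then $\omega\le\lambda+\frac32r_0\le2r_0\le\varepsilon/4$. The degree of $Q$ is at most $\kappa$, so $|Q|\le(4W)^\kappa$ on $[-2W,2W]$. The definition of $r_0$ gives (10).

*Case 2: all other cells.* Let $r\ge r_0$ be the distance from $I$ to $\{\hat c_-,\hat c_+\}$. By (9), $I$ has length at most $\rho r/4$. Choose any $c\in I$, and let $\Gamma:=\min\{|c-c_-|,|c-c_+|\}$. Then $r/2\le\Gamma\le2$, and
$$\omega\le\frac{\rho r_0}4+\frac{\rho r}4\le\rho\,\Gamma\le\min\Big\{\frac\varepsilon4,\frac\Gamma2\Big\}.$$
If $|\sigma(t)-c|\le\omega$, then $\sigma(t)$ is at distance at least $\Gamma/2$ from both limits. Item 3 of Assumption 1 then gives $|t|\le R$, where $R:=(2L/\Gamma)^{1/J}\ge1$. The same bound applies to the roots of $Q$. Hence $|Q(t)|\le(2R)^J=2^{J+1}L/\Gamma$, and (10) follows from $\omega\le\rho\,\Gamma$.

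This proves the claim. Now let $p\in I$ and $|t|\le2W$. The first inequality in (1) gives
$$P(t)(\sigma(t)-p)-\lambda|P(t)|\ge M|Q(t)|\,\big(|\sigma(t)-c|-\omega\big).$$
By (10), the right-hand side is always at least $-\varepsilon$. If $|\sigma(t)-p|>\varepsilon$, then $|\sigma(t)-c|-\omega\ge\varepsilon/2$, and the second inequality in (1) shows that the right-hand side is at least $M(\varepsilon/(2L))^J(\varepsilon/2)=1$. Therefore,
$$P(t)(\sigma(t)-p)\ge\lambda|P(t)|+\mathbb I[|\sigma(t)-p|>\varepsilon]-\varepsilon.$$

Finally, substitute $t=\langle\mathbf w,\mathbf x\rangle+b\in[-2W,2W]$. We have $P(t)=\langle\boldsymbol\theta,\boldsymbol\phi(\mathbf x)\rangle$ for
$$\boldsymbol\theta:=\pm2^{J/2}M\,(b-a_1,\mathbf w)\otimes\dots\otimes(b-a_k,\mathbf w)\otimes(1,\mathbf 0)^{\otimes(J-k)}.$$
Each tensor factor has norm at most $\sqrt{10}\,W$, so $\|\boldsymbol\theta\|\le M(5W)^J$. Concatenating these vectors over all cells gives the certificate. ∎

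### 4.2 Main result

**Theorem 3.** *Let $\sigma$ satisfy Assumption 1, and let $\varepsilon,\delta\in(0,\frac12)$. In the setting of Model 1, there is an algorithm that outputs an $\varepsilon$-accurate predictor with probability at least $1-\delta$, using*
$$\widetilde O\left(\frac{d^{3J}}{\varepsilon^{7J+15}}\cdot W^{2\kappa}\right)$$
*samples and time polynomial in this bound. The algorithm depends on $\sigma$ only through $J$, $L$ and $\kappa$.*

*Proof.* Let $\hat c_-$ and $\hat c_+$ range over an $(r_0/2)$-net of $[-1,1]$. For each of these $O(r_0^{-2})$ pairs, run Algorithm 1 with the grid (9) and failure probability $\delta/2$. All runs read the same sequence of samples. At least one fixed pair satisfies the hypothesis of Lemma 4. By Theorem 2, its list contains a $33\varepsilon$-accurate predictor with probability at least $1-\delta/2$.

Among all listed predictors, return the one with the least squared loss on $\widetilde O(\varepsilon^{-2})$ fresh samples. The expected squared loss of a predictor $p$ differs from $\mathbb E[(p-\eta)^2]$ by a constant independent of $p$. By Hoeffding's inequality and a union bound, the output is $34\varepsilon$-accurate with overall probability at least $1-\delta$.

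From (8), we have $D=\widetilde O(d^J\varepsilon^{-(J+2)})$ and $\lambda=\Theta(\varepsilon^{2J+4}W^{-\kappa})$. Substituting these into Theorem 2 and rescaling $\varepsilon$ gives the sample bound. The number of runs is at most a constant times this bound, which gives the runtime. ∎

## 5 Lower Bound

In this section, we show that the exponent $2\kappa$ cannot be improved. We reduce from the homogeneous continuous LWE problem, rescaled so that its null distribution is standard Gaussian.

**Definition 3** (Homogeneous continuous LWE, [BRST21]). Let $\mathbf u\in\mathbb R^n$ be a unit vector, let $\beta\in(0,1)$, and let $\gamma:=2\sqrt n$. Draw $k\in\mathbb Z$ with probability proportional to $\exp(-\pi k^2/(\beta^2+\gamma^2))$, and then independently draw
$$h\sim\mathcal N\left(\frac{\sqrt{2\pi}\,\gamma k}{\beta^2+\gamma^2},\ \frac{\beta^2}{\beta^2+\gamma^2}\right),\qquad\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf u\mathbf u^\top).$$
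We let $\mathcal H_{\mathbf u,\beta}$ be the law of $\mathbf v:=\mathbf g+h\mathbf u$.

**Assumption 2.** For every constant $a>0$ and $\beta=n^{-a}$, no $\mathrm{poly}(n)$-time algorithm distinguishes samples from $\mathcal H_{\mathbf u,\beta}$, for a uniformly random $\mathbf u$, from samples from $\mathcal N(\mathbf 0,\mathbf I)$ with advantage greater than $\frac12$.

By [BRST21], Assumption 2 holds unless there are polynomial-time quantum algorithms for worst-case GapSVP and SIVP with polynomial approximation factors.

As is customary for this problem, we suppress finite precision. Since $\sigma$ is Lipschitz, rounding the features below to $n$ bits changes the regression function by an exponentially small amount. The reduction also uses finitely many real constants determined by $\sigma$. We take these to be efficiently computable, and otherwise Assumption 2 should be read non-uniformly.

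Throughout, $\sigma$ is a fixed regular link with $\kappa\ge1$, and $n$ is sufficiently large. After replacing $\sigma(t)$ by $\sigma(-t)$ if needed, we may assume that $c:=c_+$ has $\mathrm{sc}(c)=\kappa$. Fix points $t_0<\dots<t_\kappa$ as in Definition 1. Since $\sigma$ takes values on both sides of $c$, we have $|c|<1$.

### 5.1 Hard instance

We first use the crossings to build a shift whose low moments are uncorrelated with the label.

**Lemma 5.** *Let $r(\xi):=\sigma(t_0+\xi^2)-c$. There is a finitely supported random variable $\xi$ such that $\mathbb E[r(\xi)^2]>0$ and $\mathbb E[r(\xi)\xi^\ell]=0$ for all integers $0\le\ell<2\kappa$.*

*Proof.* Draw $i\in\{0,\dots,\kappa\}$ with probability
$$\pi_i\propto\Big(|\sigma(t_i)-c|\prod_{j\ne i}|t_i-t_j|\Big)^{-1},$$
and let $\xi:=\pm\sqrt{t_i-t_0}$ with a uniform sign. Then $r(\xi)=\sigma(t_i)-c\ne0$, and the odd moments vanish by symmetry.

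Both $\sigma(t_i)-c$ and $\prod_{j\ne i}(t_i-t_j)$ alternate in sign with $i$. So for even $\ell$, the expectation is proportional to
$$\sum_{i=0}^\kappa\frac{(t_i-t_0)^{\ell/2}}{\prod_{j\ne i}(t_i-t_j)}.$$
By Lagrange interpolation, this is the coefficient of $t^\kappa$ in $(t-t_0)^{\ell/2}$, which is zero when $\ell<2\kappa$. ∎

**Construction 1.** For a constant $A\ge12$, set
$$d:=n^2,\qquad W:=n^A,\qquad\tau:=\frac{n^2}{\sqrt W}\le n^{-4},\qquad\beta:=\tau^{4\kappa+1}.$$
Given $\mathbf v\in\mathbb R^n$, independently draw $s\sim\mathcal N(1,1/n)$ and $\xi$ from Lemma 5. Using fresh randomness, draw $y\in\{\pm1\}$ with mean $\sigma(t_0+\xi^2)$. Output $(\mathbf x,y)$, where
$$\mathbf q:=s\mathbf v+\tau\xi\,\mathbf e_1,\qquad\mathbf x:=\frac{\mathbf q\otimes\mathbf q}{\max\{\|\mathbf q\|^2,n^2\}}.$$

The construction does not use $\mathbf u$. It always has $\|\mathbf x\|\le1$, and $\mathbb E[y]=c$ by Lemma 5. For a unit vector $\mathbf u$ with $|u_1|\ge1/n$, we compare it to the neuron with parameters
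$$\mathbf w:=\frac{n^2}{\tau^2u_1^2}\,\mathbf u\otimes\mathbf u,\qquad b:=t_0.$$
These satisfy $\|\mathbf w\|,|b|\le W$. Whenever $\|\mathbf q\|\le n$, this neuron outputs
$$\eta(\mathbf x)=\sigma\left(t_0+\Big(\frac{\langle\mathbf u,\mathbf q\rangle}{\tau u_1}\Big)^2\right). \tag{11}$$

### 5.2 Closeness to a neuron

In this subsection, we fix $\mathbf u$ with $|u_1|\ge1/n$ and let $\mathbf v\sim\mathcal H_{\mathbf u,\beta}$. The main step is to show that away from the central hyperplane, $\mathbf q$ says almost nothing about $y$.

**Lemma 6.** *If $|h|\ge n^{-1/2}$, $\|\mathbf q\|\le n$, and $|\langle\mathbf u,\mathbf q\rangle/h-1|\le\frac12$, then*
$$\big|\mathbb E[y\mid h,\mathbf q]-c\big|=O\big((n^3\tau)^{2\kappa}\big).$$

*Proof.* Condition on $h$. Given $s$, the vector $s\mathbf v$ has component $sh$ along $\mathbf u$, and is Gaussian with covariance $s^2\mathbf I$ on $\mathbf u^\perp$. Thus $s\mathbf v$ has a density $f$ on $\mathbb R^n$ proportional to $e^{F}$, where
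$$F(\mathbf q):=-\frac n2(\bar s-1)^2-(n-1)\log|\bar s|-\frac{\psi}{2\bar s^2},\qquad\bar s:=\frac{\langle\mathbf u,\mathbf q\rangle}h,\qquad\psi:=\|\mathbf q\|^2-\langle\mathbf u,\mathbf q\rangle^2.$$

Fix $\mathbf q$ as in the statement. Along the line $\mathbf q-\zeta\mathbf e_1$, both $\bar s$ and $\psi$ are polynomials in $\zeta$, which we extend to complex $|\zeta|\le n^{-3}$. On this disc,
$$|\bar s'|\le\sqrt n,\qquad|\bar s-1|\le\tfrac34,\qquad|\psi|=O(n^2),\qquad|\psi'|=O(n).$$
Using the principal logarithm, $F(\mathbf q-\zeta\mathbf e_1)$ therefore extends analytically to the disc, with derivative
$$\Big(-n(\bar s-1)-\frac{n-1}{\bar s}+\frac{\psi}{\bar s^3}\Big)\bar s'-\frac{\psi'}{2\bar s^2}=O(n^{5/2}).$$
It follows that $R(\zeta):=f(\mathbf q-\zeta\mathbf e_1)/f(\mathbf q)$ extends analytically as well, and that $e^{-1}\le|R|\le e$ on the disc.

By Cauchy's estimate, the $\ell$-th Taylor coefficient of $R$ satisfies $|R_\ell|\le e\,n^{3\ell}$. Since $\xi$ is bounded and $n^3\tau\le1/n$,
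$$R(\tau\xi)=\sum_{\ell<2\kappa}R_\ell\,\tau^\ell\xi^\ell+O\big((n^3\tau)^{2\kappa}\big).$$
Finally, Bayes' rule gives
$$\mathbb E[y\mid h,\mathbf q]-c=\frac{\mathbb E_\xi[r(\xi)R(\tau\xi)]}{\mathbb E_\xi[R(\tau\xi)]}.$$
The denominator is at least $e^{-1}$. In the numerator, Lemma 5 cancels every term of degree below $2\kappa$. ∎

We measure closeness by the squared Hellinger distance $\mathsf H^2(\mathcal P,\mathcal Q):=\frac12\int(\sqrt{d\mathcal P}-\sqrt{d\mathcal Q})^2$. It is subadditive over products, obeys the data processing inequality, and satisfies $\mathrm{TV}\le\sqrt2\,\mathsf H$. For two $\{\pm1\}$-valued variables with means $\mu$ and $\mu'$,
$$\mathsf H^2\le\min\left\{|\mu-\mu'|,\ \frac{(\mu-\mu')^2}{1-|\mu|}\right\}. \tag{12}$$

**Lemma 7.** *Let $\mathcal P$ be the law of $(\mathbf x,y)$ in Construction 1. Let $\mathcal Q$ have the same $\mathbf x$-marginal, with $y\in\{\pm1\}$ of conditional mean $\eta(\mathbf x)$. Then $\mathcal Q$ is an instance of Model 1, and*
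$$\mathsf H^2(\mathcal P,\mathcal Q)=O\big(n^{20\kappa}W^{-2\kappa}\big),\qquad\mathbb E[(\eta(\mathbf x)-c)^2]=\Omega(n^{-1/2}).$$

*Proof.* The first claim follows from the bounds on $\mathbf x$, $\mathbf w$ and $b$ in Section 5.1. Define $Z:=(h,\mathbf q)$ if $|h|\ge n^{-1/2}$, and $Z:=(h,\mathbf q,\xi)$ otherwise. Call $Z$ *far* if it satisfies the conditions of Lemma 6. Call it *near* if
$$|h|<n^{-1/2},\qquad\|\mathbf q\|\le n,\qquad|\langle\mathbf u,\mathbf q\rangle-\tau u_1\xi|\le2\beta.$$

By Gaussian tail bounds, with probability $1-e^{-\Omega(n)}$ we have $|s-1|\le\frac14$ and $\|\mathbf v\|\le2\sqrt n$, and $h$ is within $\beta$ of its mean given $k$. For $k\ne0$, that mean has magnitude at least $1.2/\sqrt n$. Since $\langle\mathbf u,\mathbf q\rangle=sh+\tau u_1\xi$, on this event $Z$ is far when $k\ne0$ and near when $k=0$.

Because $\mathbf x$ is a function of $Z$, data processing bounds $\mathsf H^2(\mathcal P,\mathcal Q)$ by the expectation of the right-hand side of (12), with $\mu=\mathbb E[y\mid Z]$ and $\mu'=\eta(\mathbf x)$. We consider the two types separately.

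If $Z$ is far, the argument of $\sigma$ in (11) is at least $t_0+1/(4n\tau^2)$. Item 3 of Assumption 1 and $\kappa\le J$ give $|\mu'-c|=O((n\tau^2)^\kappa)$. Together with Lemma 6, this gives $|\mu-\mu'|=O((n^3\tau)^{2\kappa})$. Since $|c|<1$, we also have $1-|\mu|=\Omega(1)$. The second bound in (12) is thus $O((n^3\tau)^{4\kappa})$.

If $Z$ is near, then $\mu=\sigma(t_0+\xi^2)$, and $\langle\mathbf u,\mathbf q\rangle/(\tau u_1)$ is within $2n\beta/\tau=2n\tau^{4\kappa}$ of $\xi$. By (11) and Lipschitzness,
$$|\eta(\mathbf x)-\sigma(t_0+\xi^2)|=O(n\tau^{4\kappa}). \tag{13}$$
The first bound in (12) is thus also $O((n^3\tau)^{4\kappa})$.

The remaining values of $Z$ contribute $e^{-\Omega(n)}$. Since $(n^3\tau)^{4\kappa}=n^{20\kappa}W^{-2\kappa}$ is inverse polynomial in $n$, the Hellinger bound follows.

For the last claim, comparing the normalizing sum in Definition 3 with an integral gives
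$$\Pr[k=0]\ge\frac1{1+\sqrt{\beta^2+\gamma^2}}=\Omega(n^{-1/2}).$$
As $\xi$ is independent of $k$, (13) implies
$$\mathbb E[(\eta(\mathbf x)-c)^2]\ge\Pr[k=0]\cdot\mathbb E[r(\xi)^2]-O(n\tau^{4\kappa})-e^{-\Omega(n)}=\Omega(n^{-1/2}).\qquad∎$$

### 5.3 Main result

**Theorem 4.** *Let $\sigma$ satisfy Assumption 1 with $\kappa\ge1$, and suppose Assumption 2 holds. For any constants $\alpha,C>0$, there is no algorithm for Model 1 with link $\sigma$ that, for all $d$, $W$ and $\varepsilon$,*

1. *uses at most $(d/\varepsilon)^C\,W^{2\kappa-\alpha}$ samples,*
2. *runs in time $\mathrm{poly}(d,W,1/\varepsilon)$, including the time to evaluate its output, and*
3. *outputs an $\varepsilon$-accurate predictor with probability at least $\frac23$.*

*Proof.* Suppose such an algorithm exists. Use Construction 1 with a constant $A>\max\{12,(4C+20\kappa)/\alpha\}$, and set $\varepsilon:=n^{-2}$. The algorithm then uses $m\le n^{4C}W^{2\kappa-\alpha}$ samples and $\mathrm{poly}(n)$ time.

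Our distinguisher transforms its input samples by Construction 1 and runs the algorithm on $m$ of them. We enforce the algorithm's time bound, substituting the value $0$ whenever it is exceeded, and obtain a predictor $p$ with values in $[-1,1]$. The distinguisher then estimates
$$T:=\mathbb E[(y-c)\,p(\mathbf x)]$$
using $n^2$ further transformed samples, and accepts if the estimate exceeds $n^{-3/4}$. By Hoeffding's inequality, the estimation error is at most $n^{-0.9}$ with probability $1-o(1)$.

First suppose $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf I)$. Given $\xi$ and any $s\ge\frac12$, the law of $\mathbf q$ is within total variation distance $O(\tau)$ of $\mathcal N(\mathbf 0,s^2\mathbf I)$. Hence the law of $(\mathbf x,y)$ is within $O(\tau)+e^{-\Omega(n)}$ of a product distribution with $\mathbb E[y]=c$. It follows that $|T|=O(n^{-4})$ for every $p$, and the distinguisher accepts with probability $o(1)$.

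Now suppose $\mathbf v\sim\mathcal H_{\mathbf u,\beta}$. With probability $1-o(1)$ we have $|u_1|\ge1/n$, and we condition on such a $\mathbf u$. By Lemma 7,
$$\mathsf H^2(\mathcal P^{\otimes m},\mathcal Q^{\otimes m})\le m\,\mathsf H^2(\mathcal P,\mathcal Q)=O\big(n^{4C+20\kappa}W^{-\alpha}\big)=o(1).$$
Since $\mathcal Q$ is an instance of Model 1, we get $\mathbb E[(p-\eta)^2]\le n^{-2}$ with probability at least $\frac23-o(1)$.

Lemma 7 and $A\ge12$ also give $\mathrm{TV}(\mathcal P,\mathcal Q)=O(n^{-2})$. Using $\mathbb E_{\mathcal P}[y]=c$, any such $p$ satisfies
$$\begin{aligned}T=\mathbb E_{\mathcal P}[(y-c)(p-c)]&\ge\mathbb E[(\eta-c)(p-c)]-O(n^{-2})\\&\ge\mathbb E[(\eta-c)^2]-2\,\mathbb E|p-\eta|-O(n^{-2})=\Omega(n^{-1/2}).\end{aligned}$$
The distinguisher therefore accepts with probability at least $\frac23-o(1)$. It runs in polynomial time and $\beta$ is inverse polynomial in $n$, which contradicts Assumption 2. ∎

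Corollary 1 follows. If $\kappa=0$, Theorem 3 gives the required algorithm. If $\kappa\ge1$, an algorithm running in time $\mathrm{poly}(d,1/\varepsilon,\log W)$ reads at most that many samples, which Theorem 4 rules out.
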